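# EQUILIBRIA OF GENERALISED SHOT NOISE COX POPULATIONS REGULATED BY DISPERSAL ALONE

Claude

*Autonomous unpublished manuscript*

### Abstract

We study populations in $\mathbb R^d$ in which each generation is a generalised shot noise Cox process centred at the previous one. Every individual has a Poisson number of offspring with mean one. Only its dispersal kernel is regulated, within a family of densities with uniformly bounded second moments. Without regulation, such a population clumps and dies out locally when $d\le2$. We prove that some regulation sustains a translation-invariant equilibrium of positive, finite intensity if and only if either $d\ge3$, or $d=2$ and the family contains two kernels with different means. In the plane, any continuous, translation-invariant, finite-range rule for choosing between two such kernels suffices, provided that the expected number of users of the first kernel near each individual is bounded away from zero and infinity. In the remaining cases, every translation-invariant regulation leads to local extinction, and the unit cube is occupied in generation $n$ with probability $O((\log n)^{-1/4})$.

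*Keywords:* Cluster process; critical branching; density-dependent dispersal; equilibrium; generalised shot noise Cox process; local extinction; random bandwidth

2020 Mathematics Subject Classification: Primary 60G55; 60J80. Secondary 60K35; 92D25

## 1. Introduction

The generalised shot noise Cox processes (GSNCPs) of Møller and Torrisi [19] are driven by random fields $Z(\xi)=\sum_j\gamma_jk_{b_j}(\xi-c_j)$, in which the centres $c_j$, the cluster intensities $\gamma_j$, and the bandwidths $b_j$ may depend on each other in any way. Two of the motivations in Section 2.1 of [19] concern us here. One is Kingman's model [14] of a reproducing population, where the centres form the previous generation and $\gamma_j$ responds to crowding. The other is the suggestion that random bandwidths with equal $\gamma_j$ can be as flexible as random $\gamma_j$.

Together these raise a question: can a population be held in equilibrium by regulating its dispersal alone? Accordingly, we let generation $G_{n+1}$ be a Cox process driven by

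$$Z_{n+1}(\xi)=\sum_{c_j\in G_n}k_{b_j}(\xi-c_j),\tag{1}$$

where each $k_b$ is a probability density and the labels $b_j$ are chosen in response to the population. However they are chosen, the descendants of each individual form a critical Galton–Watson tree. For a single kernel of finite variance and $d\le2$, the population gathers into ever rarer clumps and disappears from every bounded set. This is Felsenstein's 'pain in the torus' [8].

We answer the question for every family $\{k_b\}$ with uniformly bounded second moments (Theorem 3).

> *A translation-invariant equilibrium of positive, finite intensity exists for some regulation if and only if either $d\ge3$, or $d=2$ and the kernels do not all have the same mean.*

The case $d\ge3$ is classical. The main contribution is existence in the plane (Theorem 1). It holds for every continuous finite-range rule satisfying the saturation condition (3) below, however small the difference between the two means. In particular, bandwidths in a bounded interval can stabilise a planar population exactly when the underlying finite-variance kernel has nonzero mean. The converse (Theorem 2) allows the regulation to have unlimited range and memory.

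Section 2 reviews earlier work and gives definitions and examples. Section 3 proves persistence in the plane. Section 4 proves extinction in the other low-dimensional cases, deduces the classification, and considers the pair correlation function of planar equilibria. Section 5 lists what remains open.

## 2. Background

### 2.1. Motivation and earlier work

(a) For independent critical branching with finite offspring variance, the existence of an equilibrium is governed by transience of the symmetrised dispersal walk; see Kallenberg [13] and, for the diffusion limit, Dawson [4]. For $d\le2$ this requires heavy tails. Birkner and Sun [3] proved that, for recurrent migration, local extinction survives a strong form of interaction in which particles branch only when alone. Their particles move independently and interact through branching. Ours do the reverse.

(b) The usual remedy is to let births or deaths depend on the local density, as in [14]; see [2], [6], and [11] for survival and ergodicity results. Møller and Christoffersen [18] construct equilibria of iterated cluster processes by combining subcritical reproduction with immigration. In these models the expected growth rate pushes the density back towards a preferred value. In (1) the expected growth rate is identically zero.

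(c) Density-dependent dispersal is included in the general models of Etheridge *et al.* [7], who study scaling limits and genealogies. The work closest in aim to ours is that of Koepernik [15]. Motivated by the clumping of critical branching systems, he studies boundedness for a deterministic equation with repulsion and immigration. We know of no earlier construction of an equilibrium for planar critical branching with finite-variance dispersal in which only the motion is interactive.

(d) Hwa and Kardar [12] predicted by renormalisation arguments that a nonlinear current reduces the fluctuations caused by nonconservative noise in a continuum sandpile model. This is the heuristic behind Theorem 1. Our model differs in that the variance of the noise is proportional to the unbounded population density, and the dynamics need not be monotone.

### 2.2. Assumptions and preliminaries

Configurations are locally finite counting measures on $\mathbb R^d$, with the vague topology. We write $G(f)=\int f\,\mathrm dG$, and $B(x,r)$ is a closed ball. Let $\{k_b:b\in\mathcal B\}$ be a measurable family of probability densities on $\mathbb R^d$, with means $\mu_b$. We always assume that

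$$\sigma^2:=\sup_b\int\|z\|^2k_b(z)\,\mathrm dz<\infty.\tag{2}$$

**Definition 1.** A *regulated population* is a sequence of marked point processes $\Phi_n=\{(c_j,b_j)\}$, $n\ge0$, with ground processes $G_n=\{c_j\}$, such that

(i) each $\Phi_n$ is stationary under translations of $\mathbb R^d$, and $G_0$ has intensity $\rho\in(0,\infty)$;

(ii) given $\Phi_0,\dots,\Phi_n$, the process $G_{n+1}$ is Poisson with intensity function (1).

It is an *equilibrium* if all the $G_n$ have the same distribution.

By Campbell's theorem, every $G_n$ has intensity $\rho$. Definition 1 places no further restriction on how the marks are chosen. For existence we use only the following simple mechanisms.

**Definition 2.** Let $p$ and $q$ be two of the kernels. A *local rule* is a continuous, translation-invariant function $\pi(c,G)\in[0,1]$, defined for $c\in G$, which depends only on the points of $G$ within a fixed distance of $c$. Given $G_n$ and the past, the individuals $c\in G_n$ independently use $p$ with probability $\pi(c,G_n)$, and use $q$ otherwise. Those using $p$ are called *residents*. Put

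$$\alpha_G=\sum_{c\in G}\pi(c,G)\delta_c.$$

The rule is *saturating* if there are constants $r,A_0,A_1\in(0,\infty)$ such that

$$A_0\le\alpha_G(B(c,r))\le A_1\qquad\text{for all }G\text{ and all }c\in G.\tag{3}$$

Under a local rule, $(G_n)$ is a Markov chain. We need two standard facts. The first is a concentration bound (cf. [5]), and the second is the Krylov–Bogoliubov argument.

**Lemma 1.** *Let $V_m$ be a random walk from $0$ whose step density $q$ has mean $\mu_q$ and finite second moment, and let $s>0$. There is a constant $C$ such that, for all $m\ge0$ and $x\in\mathbb R^d$,*

$$\mathrm P(\|V_m-x\|\le s)\le C(m+1)^{-d/2},\tag{4}$$

*and, if $d=2$,*

$$\mathrm P(\|V_m-x\|\le s)\le\frac{C}{m+1+\|x-m\mu_q\|^2}.\tag{5}$$

*Proof.* Choose a continuous integrable function $w\ge\mathbf 1_{B(0,s)}$ whose Fourier transform has compact support. On that support, $|\hat q(\omega)|\le\exp(-c\|\omega\|^2)$ for some $c>0$, because $q$ is a density. Fourier inversion applied to $\mathrm E\,w(V_m-x)$ gives (4).

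For (5), we may assume that $y=\|x-m\mu_q\|\ge2s$. Split $V_m-m\mu_q$ into independent centred sums of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ steps. On the event in (5), one of the two has norm at least $y/4$. Apply Chebyshev's inequality to that sum and (4) to the other. This gives the bound $C/y^2$, which together with (4) proves (5). ∎

**Lemma 2.** *Start the chain of a local rule from a stationary process of finite intensity $\rho$. Suppose that, for some closed ball $B$,*

$$\liminf_{t\to\infty}\frac1t\sum_{n=0}^{t-1}\mathrm P(G_n(B)>0)>0.$$

*Then the chain has an invariant distribution which is translation invariant, has positive, finite intensity, and gives no mass to the empty configuration.*

*Proof.* Let $\nu_t$ be the average of the laws of $G_0,\dots,G_{t-1}$. These laws have intensity $\rho$, so a subsequence converges weakly to a translation-invariant law $\nu$ of intensity at most $\rho$. The set $\{G:G(B)>0\}$ is closed, so it has positive $\nu$-measure.

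Let $f\ge0$ be continuous with compact support. Put $h_p(c)=\int p(z)(1-e^{-f(c+z)})\,\mathrm dz$, and define $h_q$ likewise. Both functions are continuous and integrable, and

$$F(G):=\mathrm E(e^{-G_1(f)}\mid G_0=G)=\prod_{c\in G}\bigl(\pi(c,G)e^{-h_p(c)}+(1-\pi(c,G))e^{-h_q(c)}\bigr).$$

Multiply $h_p$ and $h_q$ by a continuous, compactly supported cutoff $0\le\chi\le1$. This turns $F$ into a bounded continuous function $F_\chi$ with $|F(G)-F_\chi(G)|\le G((1-\chi)(h_p+h_q))$. The mean of this error tends to $0$ as $\chi\uparrow1$, uniformly over stationary laws of intensity at most $\rho$. Hence $\nu_t(F)\to\nu(F)$ along the subsequence.

Since $|\nu_t(F)-\int e^{-G(f)}\,\nu_t(\mathrm dG)|\le1/t$, the law $\nu$ is invariant. The empty configuration is absorbing, so we may remove its mass from $\nu$ and renormalise. ∎

### 2.3. Examples

**Example 1.** The bandwidth family of [19] is $k_b(\xi)=b^{-d}k_1(\xi/b)$. Let $k_1$ have finite second moment, and let $\mathcal B=[b',b'']$ with $0<b'<b''<\infty$. Then (2) holds and $\mu_b=b\mu_1$. The means differ exactly when $\mu_1\ne0$, as for seeds dispersed in a prevailing wind.

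**Example 2.** Let $d=2$. In the spirit of zone of influence models [9], let each individual claim a disc of radius $s$, with every location shared equally among its claimants. Let the probability of being a resident be the fraction of its disc that the individual obtains. This is the case $K=1$ of

$$\pi(c,G)=\frac1{|B(0,s)|}\int_{B(c,s)}\min\Bigl\{1,\frac K{G(B(y,s))}\Bigr\}\,\mathrm dy,\qquad K>0.\tag{6}$$

The rule has range $2s$, and it is continuous by dominated convergence. The individuals in $B(c,2s)$ include all claimants of $B(c,s)$, and they claim nothing outside $B(c,3s)$. So (3) holds with $r=2s$, $A_0=\min\{1,K\}$, and $A_1=9K$.

## 3. Persistence in the plane

**Theorem 1.** *Let $d=2$, and let $p$ and $q$ be probability densities with finite second moments and means $\mu_p\ne\mu_q$. Consider any saturating local rule. There are constants $\rho_0<\infty$ and $\varepsilon_0>0$ such that, if $G_0$ is a stationary Poisson process of intensity $\rho\ge\rho_0$, then*

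$$\liminf_{t\to\infty}\frac1t\sum_{n=0}^{t-1}\mathrm P\bigl(G_n(B(0,2r))>0\bigr)\ge\varepsilon_0.\tag{7}$$

*Consequently, the chain has a translation-invariant invariant distribution of positive, finite intensity which gives no mass to the empty configuration.*

We follow a path backwards in time that takes $q$-steps while there are individuals nearby, and $p$-steps otherwise. A mass balance compares the density of residents seen by this path with their density at a fixed location. The error is an accumulated deficit of actual births below expected births. The path is chosen with knowledge of the whole population, so this deficit does not have mean zero, and the main task is to bound it.

The proof adapts several familiar devices. The path resembles the last-passage paths of queues in series [10], and the separate clocks for its two kinds of step come from multiparameter processes [17]. The deficit is split over dyadic scales, as in discrepancy bounds [16]. Each scale is treated by a weighted union bound, as in [1].

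Throughout this section, the assumptions of Theorem 1 hold and $G_0$ is Poisson with intensity $\rho$. *Constants may depend on $p$, $q$, $r$, $A_0$, and $A_1$, but never on $\rho$ or $t$.*

### 3.1. A backward path and a mass balance

Put $\alpha_n=\alpha_{G_n}$ for $n\ge0$. For $n<0$, let $G_n$ be $\rho$ times Lebesgue measure and let $\alpha_n=0$. Write $\mathcal F_n=\sigma(G_m:m\le n)$. For every $n\in\mathbb Z$, the conditional intensity measure of $G_n$ given $\mathcal F_{n-1}$ is

$$\Lambda_n=p*\alpha_{n-1}+q*(G_{n-1}-\alpha_{n-1}).$$

For bounded integrable $f\ge0$, we have

$$\mathrm E\bigl(\exp\{\Lambda_n(f)-G_n(f)-\Lambda_n(f^2)\}\bigm|\mathcal F_{n-1}\bigr)\le1.\tag{8}$$

This is trivial for $n<0$, and for $n=0$ it follows from the Poisson Laplace functional. For $n\ge1$, $G_n(f)$ is a sum of conditionally independent cluster contributions $Y\ge0$, each satisfying $\mathrm Ee^{-Y}\le\exp(-\mathrm EY+\frac12\mathrm EY^2)$. A Poisson cluster whose intensity is a probability density $k$ has $\mathrm EY^2=\int kf^2+(\int kf)^2\le2\int kf^2$. Averaging this over the choice of kernel gives (8).

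Let $\phi$ be the uniform density on $B(0,2r)$. Define the smoothed population density, resident density, and deficit by

$$u_n=\phi*G_n,\qquad a_n=\phi*\alpha_n,\qquad e_n=\phi*(\Lambda_n-G_n).$$

For $n<0$ we have $u_n=\rho$ and $a_n=e_n=0$. For all $n$,

$$u_n=q*u_{n-1}+p*a_{n-1}-q*a_{n-1}-e_n.\tag{9}$$

By (3), every ball of radius $r/2$ has $\alpha_n$-mass at most $A_1$. Covering $B(x,2r)$ by such balls, and also using the lower bound in (3), we obtain constants $\overline a,\underline a\in(0,\infty)$ such that

$$0\le a_n\le\overline a,\qquad a_n(x)\ge\underline a\quad\text{if }n\ge0\text{ and }G_n(B(x,r))>0.\tag{10}$$

Fix an integer $t\ge1$. Let $(U_i)$ and $(V_l)$ be random walks from $0$ with step densities $p$ and $q$, independent of each other and of the population. For a field $f_n(x)$ and a site $(i,l)\in\mathbb N_0^2$, write

$$f[i,l]=f_{t-i-l}(-U_i-V_l).$$

Let $\mathcal H_{i,l}$ be the $\sigma$-field generated by the *whole* population together with $U_0,\dots,U_i$ and $V_0,\dots,V_l$. The variables $u[i,l]$, $a[i,l]$, and $e[i,l]$ are $\mathcal H_{i,l}$-measurable. They are integrable by stationarity and independence. Equation (9) becomes

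$$u[i,l]=\mathrm E\bigl(u[i,l+1]+a[i+1,l]-a[i,l+1]\bigm|\mathcal H_{i,l}\bigr)-e[i,l].\tag{11}$$

Define a lattice path by $z_0=(0,0)$ and

$$z_{s+1}=\begin{cases}z_s+(1,0)&\text{if }u[z_s]=0,\\ z_s+(0,1)&\text{if }u[z_s]>0.\end{cases}$$

For $s>t$ we have $u[z_s]=\rho$, so the number $I$ of horizontal steps is at most $t+1$. For $0\le i<I$, let $\ell(i)\le t$ be the height at which the path leaves column $i$. Then $\ell$ is nondecreasing, and

$$u[i,\ell(i)]=0,\qquad\{i<I,\ \ell(i)=l\}\in\mathcal H_{i,l}.\tag{12}$$

A *delay* is a deterministic nondecreasing map $\lambda:\mathbb N_0\to\mathbb N_0$ with $\lambda(l)\ge l$. Define

$$W(\lambda)=\mathrm E\sum_{i<I}u[i,\lambda(\ell(i))],\qquad D(\lambda)=\mathrm E\sum_{i<I}\ \sum_{\ell(i)\le l<\lambda(\ell(i))}e[i,l].$$

Thus $W(\lambda)$ is the mass met by the horizontal steps of the delayed path, and $D(\lambda)$ is the deficit between the two paths.

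**Lemma 3.** *Every delay satisfies*

$$W(\lambda)\le D(\lambda)+\overline a\,t.\tag{13}$$

*If $\lambda(0)>t$, then*

$$\sum_{n=0}^{t-1}\mathrm E\,a_n(0)=\rho\,\mathrm EI+\mathrm E\sum_{s=1}^ta[z_s]-D(\lambda).\tag{14}$$

*Proof.* Consider the region $\{(i,l):i<I,\ \ell(i)\le l<\lambda(\ell(i))\}$. It lies in a deterministic finite set. By (12), the event that it contains $(i,l)$ belongs to $\mathcal H_{i,l}$. We may therefore sum (11) over the region, take expectations, and drop the conditioning.

The $u$-terms telescope along columns, and $u[i,\ell(i)]=0$. To sum the $a$-terms, put

$$i_s=\#\{i<I:i+\ell(i)<s\},\qquad i'_s=\#\{i<I:i+\lambda(\ell(i))<s\}.$$

Then $z_s=(i_s,s-i_s)$, and the region meets the diagonal $i+l=s-1$ in the sites with $i'_s\le i<i_s$. Along this diagonal the $a$-terms telescope to $a[z_s]-a[i'_s,s-i'_s]$, which vanishes for $s>t$. Hence

$$D(\lambda)=W(\lambda)+\mathrm E\sum_{s=1}^t\bigl(a[z_s]-a[i'_s,s-i'_s]\bigr).$$

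Together with (10), this gives (13). If $\lambda(0)>t$, then $W(\lambda)=\rho\,\mathrm EI$ and $i'_s=0$ for $s\le t$. Since $\mathrm E\,a[0,s]=\mathrm E\,a_{t-s}(0)$, we obtain (14). ∎

**Lemma 4.** *There are constants $n_0\in\mathbb N$ and $\eta>0$ such that*

$$\mathrm E\sum_{s=1}^ta[z_s]\ge\underline a\,\bigl(\eta(t-n_0)-(n_0+1)\mathrm EI\bigr).$$

*Proof.* The convolution of $\min\{q,1\}$ with itself is continuous, and positive on some ball. Its convolution powers are continuous, and positive on arbitrarily large balls. So we can choose $n_0$ and $\eta$ such that $q^{*n_0}\ge\eta/|B(0,r)|$ on some ball of radius $4r$.

Call a location *marginal* for a configuration if its distance to the configuration lies in $(r,2r]$. Every ball $B(y,4r)$ contains a ball of radius $r$ with no marginal location. Indeed, either $B(y,r)$ is such a ball, or there is an individual $c$ within distance $3r$ of $y$, and then $B(c,r)$ is one.

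Let $0\le s\le t-n_0$. Since $\{z_s=(i,l)\}\in\mathcal H_{i,l}$, the location attached to the site $z_s+(0,n_0)$ is nonmarginal for $G_{t-s-n_0}$ with probability at least $\eta$. Suppose that this happens and that the steps out of $z_s,\dots,z_{s+n_0}$ are all vertical. Then $z_{s+n_0}=z_s+(0,n_0)$ and $u[z_{s+n_0}]>0$. The location is thus within distance $2r$ of an individual, and hence within distance $r$ of one. By (10), $a[z_{s+n_0}]\ge\underline a$. Each horizontal step excludes at most $n_0+1$ values of $s$, and the lemma follows. ∎

### 3.2. The deficit between two paths

Let $T$ range over $1,2,4,\dots$. Write $\lceil l\rceil_T$ for the least multiple of $T$ that is at least $l$, and put

$$\lambda_T(l)=\lceil l\rceil_T+T-1.$$

Note that $\lambda_1$ is the identity. Let $\mathcal D_T$ be the set of delays of the form

$$\lambda(l)=\lceil l\rceil_T+M(\lceil l\rceil_T),\qquad M:T\mathbb N_0\to\{T-1,\dots,3T-1\}.$$

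It contains $\lambda_{2T}$, and it contains $\lceil\cdot\rceil_T+m$ for $T-1\le m\le3T-1$. Put

$$W^*=\sup\{W(\lambda):\lambda\in\mathcal D_T,\ T\le t+1\}.$$

This is finite, because these delays have only finitely many restrictions to $\{0,\dots,t\}$.

The next lemma is the only place where $\mu_p\ne\mu_q$ is used. In $T$ horizontal steps, the path travels a distance of order $T$ relative to the drift of $q$, while $q^{*T}$ has width of order $T^{1/2}$. The noise at scale $T$ is therefore averaged over an elongated region.

**Lemma 5.** *There is a constant $C$ such that, for $T\le t+1$, $\lambda\in\mathcal D_T$, $0<\theta\le\frac12$, and $0<\zeta<1$,*

$$D(\lambda)-D(\lambda_T)\le4\theta TW^*+\frac C\theta\Bigl(\log(1/\zeta)\min\{\mathrm EI,\ tT^{-5/4}\}+t\zeta\Bigr).$$

*Proof.* *Step 1: averaging over $V$.* Put $\phi_m=\phi*q^{*m}$. For a finite set $S\subset\mathbb N_0\times T\mathbb N_0$ and $n\in\mathbb Z$, define

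$$f^S_n(y)=\sum_{(i,l)\in S}\ \sum_{m=T-1}^{M(l)-1}\mathbf 1(i+l+m=t-n)\,\phi_m(-U_i-V_l-y),$$

$$\Lambda^S=\sum_n\Lambda_n(f_n^S),\qquad G^S=\sum_nG_n(f^S_n).$$

Let $\Gamma=\{(i,\lceil\ell(i)\rceil_T):i<I\}$. By (12), the event $\{(i,l)\in\Gamma\}$ belongs to $\mathcal H_{i,l}$. Moreover, with $n=t-i-l-m$,

$$\mathrm E(e[i,l+m]\mid\mathcal H_{i,l})=(\Lambda_n-G_n)\bigl(\phi_m(-U_i-V_l-\cdot)\bigr).$$

The same formula holds with $u$ in place of $e$ and $G_n$ in place of $\Lambda_n-G_n$. Therefore

$$D(\lambda)-D(\lambda_T)=\mathrm E(\Lambda^\Gamma-G^\Gamma),\qquad\mathrm EG^\Gamma\le\sum_{m=T-1}^{3T-2}W(\lceil\cdot\rceil_T+m)\le2TW^*.\tag{15}$$

*Step 2: blocks.* A *window* is a set $\{wT,\dots,wT+T-1\}$ with $w\in\mathbb N_0$. A *block* is a set $J\times\{l\}$, where $J$ is a nonempty interval contained in a window and $l\in T\mathbb N_0$. A *staircase* is a possibly empty list of blocks $J_1\times\{l_1\},\dots,J_N\times\{l_N\}$ such that

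- the intervals $J_1,\dots,J_N\subset\{0,\dots,t\}$ are disjoint and in increasing order;
- $l_1\le\dots\le l_N\le\lceil t\rceil_T$;
- no two blocks have both the same window and the same height.

We identify a staircase $S$ with the union of its blocks, and write $N(S)$ for their number. Cutting $\Gamma$ at each change of window or height makes it a staircase, with

$$N(\Gamma)\le\min\{I,\ 2t/T+2\}\le\min\{I,\ 6t/T\}.$$

Call the window starting at $wT$ *bad* if

$$\max_{0\le j<T}\|U_{wT+j}-U_{wT}-j\mu_p\|>T^{3/4}.$$

By Kolmogorov's inequality, this has probability at most $CT^{-1/2}$. A block is *heavy* if its window is bad and $\#J>T^{3/4}$, and it is *light* otherwise. Let $\Gamma_1$ and $\Gamma_2$ be the staircases formed by the light and the heavy blocks of $\Gamma$, respectively. A window holds at most $T^{1/4}$ heavy blocks of $\Gamma$, so

$$T^{-1/4}\,\mathrm EN(\Gamma_1)+\mathrm EN(\Gamma_2)\le C\min\{\mathrm EI,\ tT^{-5/4}\}.\tag{16}$$

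*Step 3: bounds on the test functions.* Let $S=J\times\{l\}$ be a single block, and fix $n$ and $y$. In the sum defining $f_n^S(y)$, we have $m=t-n-l-i\ge T-1$. By (5),

$$f^S_n(y)\le\sum_{i\in J}\frac C{T+\|U_i-i\mu_q-y'\|^2}\tag{17}$$

for some $y'$ that does not depend on $i$. This is at most $C\,\#J/T$. So it is always at most $C$, and it is at most $CT^{-1/4}$ if $\#J\le T^{3/4}$.

Now suppose that the window is not bad, and put $v=\|\mu_p-\mu_q\|>0$. Projecting on the direction of $\mu_p-\mu_q$, we find a real number $i_*$ such that

$$\|U_i-i\mu_q-y'\|\ge v|i-i_*|-T^{3/4},\qquad i\in J.$$

At most $CT^{3/4}$ indices satisfy $v|i-i_*|\le2T^{3/4}$, and each contributes at most $C/T$ to (17). Every other index contributes at most $C|i-i_*|^{-2}$, and these terms sum to at most $CT^{-3/4}$. Thus $f^S_n\le CT^{-1/4}$ for every light block.

Next let $S$ be a staircase. The sites contributing to $f_n^S$ have values of $i+l$ that differ by less than $2T$. Both coordinates are nondecreasing along $S$, so these sites occupy at most three windows and two heights. They therefore belong to at most six blocks. Consequently, for all $n$,

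$$f^S_n\le\kappa_1:=CT^{-1/4}\ \text{ if all blocks of }S\text{ are light},\qquad f_n^S\le\kappa_2:=C\ \text{ in any case}.\tag{18}$$

*Step 4: a union bound.* A staircase is determined by its left endpoints, its right endpoints, and its heights. There are at most $t+1$ possible heights, and $N\le t+1$. So there are at most $\binom{t+1}N^2\binom{t+N}N\le\binom{2t+1}N^3$ staircases with $N$ blocks, and

$$\sum_S\zeta^{3N(S)}\le(1+\zeta)^{3(2t+1)}\le e^{9t\zeta}.\tag{19}$$

Let $\mathcal S_1$ be the class of staircases whose blocks are all light, and let $\mathcal S_2$ be the class of all staircases. Fix $j\in\{1,2\}$ and put $\beta=\theta/\kappa_j$. Given $U$ and $V$, the class $\mathcal S_j$ and the functions $f^S_n$ are deterministic, and the population keeps its law.

For $S\in\mathcal S_j$, (18) gives $(\beta f_n^S)^2\le\theta\beta f^S_n$. Applying (8) to $\beta f^S_n$ for successive values of $n$, we get

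$$\mathrm E\bigl(\exp\{\beta((1-\theta)\Lambda^S-G^S)\}\bigm|U,V\bigr)\le1.$$

Multiply by $\zeta^{3N(S)}$, sum over $\mathcal S_j$, and use (19). Since $\Gamma_j\in\mathcal S_j$,

$$\mathrm E\exp\bigl\{\beta((1-\theta)\Lambda^{\Gamma_j}-G^{\Gamma_j})-3N(\Gamma_j)\log(1/\zeta)\bigr\}\le e^{9t\zeta}.$$

Jensen's inequality and $\theta\le\frac12$ now yield

$$\mathrm E(\Lambda^{\Gamma_j}-G^{\Gamma_j})\le2\theta\,\mathrm EG^{\Gamma_j}+\frac{2\kappa_j}\theta\bigl(3\log(1/\zeta)\,\mathrm EN(\Gamma_j)+9t\zeta\bigr).$$

Adding these inequalities for $j=1,2$ and using (15) and (16) completes the proof. ∎

Lemma 5 bounds the deficit in terms of the mass $W^*$, and (13) bounds the mass in terms of the deficit. Combining the two removes the need for any a priori bound on the population density.

**Proposition 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $\rho$ and $t$, such that some delay $\lambda$ with $\lambda(0)>t$ satisfies*

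$$D(\lambda)\le\varepsilon t+C_\varepsilon\,\mathrm EI.$$

*Proof.* Let $0<\gamma\le\frac12$. Apply Lemma 5 with $\theta=\gamma T^{-9/8}$ and $\zeta=\gamma^2T^{-2}$. For $T\le t+1$ and $\lambda\in\mathcal D_T$, we obtain $D(\lambda)-D(\lambda_T)\le R_T$, where

$$R_T=4\gamma T^{-1/8}W^*+C\gamma T^{-7/8}t+\frac C\gamma\log(T/\gamma)\min\{T^{9/8}\,\mathrm EI,\ T^{-1/8}t\}.$$

Let $R$ be the sum of $R_T$ over all $T=1,2,4,\dots$. Choose $T_0$, depending only on $\gamma$, such that the sum of $T^{-1/8}\log(T/\gamma)$ over the dyadic $T>T_0$ is at most $\gamma^2$. Use the first term of the minimum for $T\le T_0$, and the second for $T>T_0$. This gives

$$R\le C_1\gamma(W^*+t)+C(\gamma)\,\mathrm EI,\tag{20}$$

where $C_1$ does not depend on $\gamma$.

We have $D(\lambda_1)=0$ and $\lambda_{2T}\in\mathcal D_T$. By telescoping, $D(\lambda)\le R$ for every $\lambda\in\mathcal D_T$ with $T\le t+1$. Then (13) gives $W^*\le R+\overline a\,t$. Insert this in (20). As $R$ is finite, for $C_1\gamma\le\frac12$ we find that

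$$R\le2C_1\gamma(\overline a+1)t+2C(\gamma)\,\mathrm EI.$$

Choose $\gamma$ so small that the first term is at most $\varepsilon t$. Finally, let $T$ be the largest power of two not exceeding $t+1$, and take $\lambda=\lambda_{2T}$. Then $\lambda(0)=2T-1>t$ and $D(\lambda)\le R$. ∎

### 3.3. Proof of Theorem 1

Take $\varepsilon=\underline a\,\eta/2$ in Proposition 1, and put $\rho_0=\underline a\,(n_0+1)+C_\varepsilon$. For $\rho\ge\rho_0$, (14) and Lemma 4 give

$$\sum_{n=0}^{t-1}\mathrm E\,a_n(0)\ge(\rho-\rho_0)\,\mathrm EI+\underline a\,\eta\,(t/2-n_0)\ge\underline a\,\eta\,(t/2-n_0).$$

Since $a_n(0)\le\overline a\,\mathbf 1(G_n(B(0,2r))>0)$, we obtain (7) with $\varepsilon_0=\underline a\,\eta/(2\overline a)$. The invariant distribution is provided by Lemma 2. ∎

## 4. Extinction and classification

### 4.1. Local extinction

**Theorem 2.** *Assume (2). Suppose that either $d=1$, or $d=2$ and $\mu_b$ does not depend on $b$. Then every regulated population of intensity $\rho$ satisfies*

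$$\mathrm P\bigl(G_n([0,1)^d)>0\bigr)\le C\rho\,(\log n)^{-1/4},\qquad n\ge2,$$

*where $C$ depends only on $\sigma$.*

The idea is that, over short times, branching creates fluctuations at scale $L$ faster than dispersal can remove them. A stationary process of finite intensity cannot have such fluctuations on too many scales.

*Proof.* If $d=2$, we may assume that the common mean $\mu$ is zero, by translating $G_n$ by $-n\mu$. For a bounded integrable complex function $v$ with $\operatorname{Re}v\le0$, put $\mathcal L_n(v)=\mathrm E\exp G_n(v)$. The exponential is $1$-Lipschitz on the left half-plane, so

$$|\mathcal L_n(v)-\mathcal L_n(v')|\le\rho\|v-v'\|_1.\tag{21}$$

Let $v$ also be a Schwartz function, and put $h=e^v-1$, so that $\operatorname{Re}h\le0$. By Definition 1,

$$\mathcal L_{n+1}(v)=\mathrm E\exp\sum_{(c,b)\in\Phi_n}\int k_b(z)h(c+z)\,\mathrm dz.$$

By stationarity, the intensity measure of $\Phi_n$ is the product of $\rho\,\mathrm dc$ and a probability measure on $\mathcal B$. Hence

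$$|\mathcal L_{n+1}(v)-\mathcal L_n(h)|\le\rho\sup_b\int\Bigl|\int k_b(z)(h(c+z)-h(c))\,\mathrm dz\Bigr|\,\mathrm dc\le C\rho\|\nabla^dh\|_1.\tag{22}$$

The last step is Taylor's formula, to first order if $d=1$ and to second order if $d=2$.

*Step 1: fluctuations at one scale.* For a function $\psi$, write $\psi_L=L^{-d}\psi(\cdot/L)$. Let $\varphi$ be the standard Gaussian density, and take $\psi=\varphi(\cdot-z)-\varphi_2$ with $z\in\mathbb R^d$. This function and its derivatives up to order two are bounded in $L^1$ and $L^\infty$, uniformly in $z$.

Let $\theta\ge1$ be an integer, let $L$ be a positive multiple of $\theta^2$, and suppose that $M:=2L^d/\theta^2\le n$. Put

$$f=\theta\psi_L,\qquad v_s=\mathrm if-\tfrac12sf^2,\quad0\le s\le M.$$

Then $v_s=\theta\,(\mathrm i\psi-(s/M)\theta^{-1}\psi^2)_L$ and $\theta L^{-d}\le1$, so

$$\|\nabla^d(e^{v_s}-1)\|_1\le C\theta L^{-d}.$$

We also have $M|f|\le C$ and $v_s+\frac12v_s^2=v_{s+1}-\frac12\mathrm isf^3+\frac18s^2f^4$. Therefore

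$$\|e^{v_s}-1-v_{s+1}\|_1\le CM\|f^3\|_1\le C\theta L^{-d}.$$

By (21) and (22), $|\mathcal L_{n-s}(v_s)-\mathcal L_{n-s-1}(v_{s+1})|\le C\rho\theta L^{-d}$. Sum over $s<M$. Writing $w=\operatorname{Re}v_M=-(\psi^2)_L$, we get

$$|\mathcal L_n(\mathrm if)|\le\mathcal L_{n-M}(w)+C\rho/\theta.$$

Similarly, (21) and (22) give $|\mathcal L_{m+1}(w)-\mathcal L_m(w)|\le C\rho L^{-d}$ for every $m$. So $\mathcal L_{n-M}(w)\le\mathcal L_n(w)+C\rho/\theta^2$, and

$$1-\mathcal L_n(-(\psi^2)_L)\le\mathrm E\bigl(1-\cos(\theta G_n(\psi_L))\bigr)+C\rho/\theta.\tag{23}$$

Let $P_n$ be the probability in the theorem. There are absolute constants $c_0,z_0>0$ such that $\psi^2\ge c_0$ on $[0,1)^d$ whenever $\|z\|\ge z_0$. For such $z$, divide $[0,L)^d$ into unit cubes. Convexity of the exponential and stationarity give

$$\mathcal L_n(-(\psi^2)_L)\le\mathrm E\exp\{-c_0G_n([0,1)^d)\}\le1-(1-e^{-c_0})P_n.\tag{24}$$

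*Step 2: averaging over scales.* Let $z$ now be a centred Gaussian vector, independent of the population, with covariance three times the identity. Put

$$Y_L=G_n(\varphi_L),\qquad Y'_L=G_n(\varphi_L(\cdot-Lz)).$$

These two variables have the same law, with mean $\rho$. Moreover, $\mathrm E(Y_L'\mid G_n)=Y_{2L}$ and $G_n(\psi_L)=Y'_L-Y_{2L}$. Average (23) over $z$, and use (24) on the event $\|z\|\ge z_0$. For an absolute constant $c_1>0$, this gives

$$c_1P_n\le\mathrm E\bigl(1-\cos(\theta(Y'_L-Y_{2L}))\bigr)+C\rho/\theta.$$

Let $H(y)=\int_0^y\min\{x,\theta\}\,\mathrm dx$. Then $0\le\mathrm EH(Y_L)\le\theta\rho$. Since $H$ is convex and $H''=1$ on $(0,\theta)$,

$$\mathrm EH(Y_L)-\mathrm EH(Y_{2L})\ge\tfrac12\mathrm E\bigl((Y'_L-Y_{2L})^2\,\mathbf 1(\max\{Y_L',Y_{2L}\}\le\theta)\bigr).$$

We have $1-\cos x\le\min\{2,x^2/2\}$ and $\mathrm P(\max\{Y_L',Y_{2L}\}>\theta)\le2\rho/\theta$. It follows that

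$$c_1P_n\le\theta^2\bigl(\mathrm EH(Y_L)-\mathrm EH(Y_{2L})\bigr)+C\rho/\theta.$$

If $n\ge2\theta^24^{\theta^4}$, this applies to $L=\theta^22^j$ for all $0\le j<\theta^4$. On averaging over these $j$, the differences telescope, and we obtain $P_n\le C\rho/\theta$. For $n\ge8$, the largest admissible $\theta$ is at least a constant times $(\log n)^{1/4}$. For smaller $n$, use $P_n\le\rho$. ∎

### 4.2. The classification

**Theorem 3.** *Let $\{k_b\}$ be a nonempty measurable family of probability densities on $\mathbb R^d$ satisfying (2). The following are equivalent.*

(i) *There is an equilibrium in the sense of Definition 1.*

(ii) *There is an equilibrium governed by a local rule that uses at most two of the kernels.*

(iii) *Either $d\ge3$, or $d=2$ and the means $\mu_b$ are not all equal.*

*Proof.* Clearly (ii) implies (i). In an equilibrium, the probability that the unit cube is occupied is positive and does not depend on $n$. So (i) implies (iii), by Theorem 2. If $d=2$, then (iii) implies (ii) by Theorem 1 applied to the rule (6).

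It remains to recall the classical case $d\ge3$; cf. [13]. Use a single kernel $q$, start from a Poisson process, and let $f$ be the indicator of a closed ball $B$. Write $\check q(z)=q(-z)$. Iterating the conditional variance formula and using (4), we get

$$\operatorname{var}G_n(B)=\rho\sum_{m=0}^n\|\check q^{*m}*f\|_2^2\le C\rho\sum_{m=0}^\infty(m+1)^{-d/2}<\infty.$$

By the Cauchy–Schwarz inequality, $\inf_n\mathrm P(G_n(B)>0)>0$, and Lemma 2 applies. ∎

**Example 3.** For the bandwidth family of Example 1 with $d=2$, an equilibrium exists if and only if $\mu_1\ne0$. For instance, let $k_1$ be the Gaussian density with mean $\mu_1$ and identity covariance, and choose between two distinct bandwidths by the rule (6). If $\mu_1=0$, the population dies out locally. For every $\mu_1\ne0$, $s>0$, and $K>0$, there is an equilibrium. It does not matter whether crowded individuals use the larger bandwidth or the smaller one.

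### 4.3. The pair correlation function

Regulation by dispersal leaves a trace in the second-order summary statistics.

**Proposition 2.** *Let $d=2$, and let the family of kernels be finite and satisfy (2). If the generations of an equilibrium have a pair correlation function $g$, then $\int|g(\xi)-1|\,\mathrm d\xi=\infty$.*

*Proof.* Suppose not. Then $\operatorname{var}G_0(f)\le C\|f\|_2^2$ for all $f\in L^1\cap L^2$. Take $f=\psi(\cdot/L)$, where $\psi\ne0$ is smooth with compact support and $L\ge1$. Write $\mathrm E(G_1(f)\mid\Phi_0)=G_0(f)+R$. Since $G_0$ and $G_1$ have the same law,

$$\operatorname{var}G_0(f)=\rho\|f\|_2^2+\operatorname{var}(G_0(f)+R).$$

Hence $\rho\|f\|_2^2\le2|\operatorname{cov}(G_0(f),R)|$, and so $\mathrm ER^2\ge cL^2$ for some $c>0$.

On the other hand, Taylor's formula gives

$$R=L^{-1}\sum_{(c_j,b_j)\in\Phi_0}\mu_{b_j}\cdot(\nabla\psi)(c_j/L)+R',\qquad|R'|\le G_0(w),$$

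where $w(x)=\sum_b\bigl|\int k_b(z)(f(x+z)-f(x)-z\cdot\nabla f(x))\,\mathrm dz\bigr|$. We have $\|w\|_1+\|w\|_\infty\le C$ uniformly in $L$, so $R'$ is bounded in mean square. Since $\int\nabla\psi=0$, the mean ergodic theorem shows that the sum over $\Phi_0$, divided by $L^2$, tends to zero in mean square. Thus $\mathrm ER^2=o(L^2)$, a contradiction. ∎

## 5. Concluding remarks

Theorem 3 determines when random kernels with bounded second moments can take over the stabilising role of random cluster intensities. In the plane they can do so exactly when they are able to alter the mean displacement.

Several questions remain.

(i) Theorem 1 proves existence. It does not give uniqueness, convergence of $G_n$, or preservation of the initial intensity in the limit. Also, (7) is proved only for large initial intensities.

(ii) The rule $\pi(c,G)=1/G(B(c,r))$ satisfies the upper bound in (3) but not the lower one, so it is not covered. The lower bound is used only in Lemma 4.

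(iii) Theorem 1 relies on a preferred direction, namely that of $\mu_p-\mu_q$. We do not know whether a rotation-invariant finite-range regulation, such as dispersal away from the nearest neighbours, can sustain a planar equilibrium.

(iv) The exponent $\frac14$ in Theorem 2 is unlikely to be optimal, and the decay of $g-1$ in a planar equilibrium remains to be determined.

## References

[1] BARRON, A. R. AND COVER, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory* **37**, 1034–1054.

[2] BIRKNER, M. AND DEPPERSCHMIDT, A. (2007). Survival and complete convergence for a spatial branching system with local regulation. *Ann. Appl. Prob.* **17**, 1777–1807.

[3] BIRKNER, M. AND SUN, R. (2019). Low-dimensional lonely branching random walks die out. *Ann. Prob.* **47**, 774–803.

[4] DAWSON, D. A. (1977). The critical measure diffusion process. *Z. Wahrscheinlichkeitsth.* **40**, 125–145.

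[5] ESSEEN, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitsth.* **9**, 290–308.

[6] ETHERIDGE, A. M. (2004). Survival and extinction in a locally regulated population. *Ann. Appl. Prob.* **14**, 188–214.

[7] ETHERIDGE, A. M., KURTZ, T. G., LETTER, I., RALPH, P. L. AND TSUI, T. H. L. (2024). Looking forwards and backwards: dynamics and genealogies of locally regulated populations. *Electron. J. Prob.* **29**, no. 28, 1–85.

[8] FELSENSTEIN, J. (1975). A pain in the torus: some difficulties with models of isolation by distance. *Amer. Naturalist* **109**, 359–368.

[9] GATES, D. J. AND WESTCOTT, M. (1978). Zone of influence models for competition in plantations. *Adv. Appl. Prob.* **10**, 499–537.

[10] GLYNN, P. W. AND WHITT, W. (1991). Departures from many queues in series. *Ann. Appl. Prob.* **1**, 546–572.

[11] HUTZENTHALER, M. AND WAKOLBINGER, A. (2007). Ergodic behavior of locally regulated branching populations. *Ann. Appl. Prob.* **17**, 474–501.

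[12] HWA, T. AND KARDAR, M. (1989). Dissipative transport in open systems: an investigation of self-organized criticality. *Phys. Rev. Lett.* **62**, 1813–1816.

[13] KALLENBERG, O. (1977). Stability of critical cluster fields. *Math. Nachr.* **77**, 7–43.

[14] KINGMAN, J. F. C. (1977). Remarks on the spatial distribution of a reproducing population. *J. Appl. Prob.* **14**, 577–583.

[15] KOEPERNIK, P. (2023). On a repulsion-diffusion equation with immigration. arXiv:2304.06990.

[16] LEIGHTON, T. AND SHOR, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9**, 161–187.

[17] MANDELBAUM, A. (1986). Discrete multi-armed bandits and multi-parameter processes. *Prob. Theory Relat. Fields* **71**, 129–147.

[18] MØLLER, J. AND CHRISTOFFERSEN, A. D. (2018). Pair correlation functions and limiting distributions of iterated cluster point processes. *J. Appl. Prob.* **55**, 789–809.

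[19] MØLLER, J. AND TORRISI, G. L. (2005). Generalised shot noise Cox processes. *Adv. Appl. Prob.* **37**, 48–74.
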